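# Supports of Global Minimizers of the Sparsity Regularized Huber Loss as the Threshold Varies

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Huber loss of a linear system with an $M\times N$ matrix of rank $M<N$, regularized with an $\ell_0$ term. For a fixed Huber threshold, $M+1$ supports provide a global minimizer for every value of the regularization parameter. We show that no comparable reduction exists when the threshold also varies. For all $N>M\ge114$, we construct data for which every set of at most $M-2$ columns is the only optimal support for some pair of parameters. The size $M-2$ cannot be increased, and the number of supports is optimal within a factor $(M+1)/(M-1)$. For every $M\ge3$, all supports of one prescribed size at most $M-2$ can occur with the regularization parameter held fixed. We also prove that, for rational data written in binary, it is $\Sigma_2^p$-complete to decide whether some pair of parameters gives all global minimizers exactly $K$ nonzero entries.

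**Keywords** Huber loss function · L0-norm · Global minimizer · Solution path · Parameter selection · Polynomial hierarchy

**Mathematics Subject Classification** 62J05 · 68Q17 · 90C26 · 90C31

## 1 Introduction

A sparse and robust approximate solution of a linear system $Au=d$ can be sought by minimizing the Huber loss [1] of the residual plus a multiple of the number of nonzero entries of $u$. Two parameters have to be chosen. The threshold $\gamma$ separates the quadratic part of the loss from its linear part, and the weight $\beta$ is the price of a nonzero entry.

Akkaya and Pınar [2] described the minimizers of this objective for matrices of rank $M<N$, extending work of Nikolova [3] on least squares. Two of their results are our starting point. First, a global minimizer can be found by enumerating the sets of at most $M$ linearly independent columns [2, Remark 6.3 and Algorithm 1]. Second, they give regions of the $(\gamma,\beta)$ plane in which global minimizers have at most $K$ nonzero entries [2, Proposition 6.2 and Example 6.2]. We ask how many of the enumerated supports can be needed as the parameters vary, and how hard it is to locate parameters that give exactly $K$ nonzero entries.

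If only $\beta$ varies, the answers are well understood. One best support of each size suffices, and the attainable sizes are read from a lower convex envelope; see, e.g., [4–6]. The dependence on $\gamma$ is of a different nature. The unregularized Huber fit is piecewise affine in $\gamma$, which is the basis of continuation methods [7]. We use this motion to carry the fit through the spans of all column sets of a given size.

The closest lower bounds that we know concern convex problems. Gärtner, Jaggi and Maria [8] constructed exponentially long paths for support vector machines. Mairal and Yu [9] determined the worst case for the Lasso, using a square matrix. Like them, we use rapidly decreasing scales. As for upper bounds, Cardinal and Ooms [10] showed in fixed dimension that the nearest hyperplane spanned by data points lies in a small family of candidates. Our upper bound is an explicit version of their geometric observation.

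Minimization for given parameters is NP-hard [11], and Sharma [12] recently proved NP-completeness of a validation problem for the Lasso parameter. To our knowledge, neither the number of optimal supports nor the complexity of choosing both parameters has been determined for the $\ell_0$-regularized Huber loss.

Our results are as follows.

- In Sect. 3 we show that, for any data, all but a fraction $2/(N-M+2)$ of the supports of size $M-1$ can be discarded before the parameters are known.
- In Sects. 4 and 5 we show that, for $N>M\ge114$, there are data for which no support of size at most $M-2$ can be discarded. For every $M\ge3$ we give versions with $\beta$ fixed, either for one support size or for matrices of rank $M-1$.
- In Sect. 6 we prove that deciding whether a prescribed sparsity is attainable is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, this cannot be decided in polynomial time even with an NP oracle, although such an oracle suffices when $\gamma$ is given.

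## 2 Preliminaries

We mostly follow the notation of [2]. Let $A\in\mathbb R^{M\times N}$ have columns $a_j$, let $d\in\mathbb R^M$, and put $\mathbb I_N=\{1,\dots,N\}$. For $\gamma,\beta>0$, the objective is

$$\mathcal F_d(u)=H_\gamma(d-Au)+\beta\|u\|_0,\qquad H_\gamma(r)=\sum_{i=1}^M\psi_\gamma(r[i]),$$

where $\psi_\gamma(t)=t^2/(2\gamma)$ for $|t|\le\gamma$ and $\psi_\gamma(t)=|t|-\gamma/2$ otherwise. The function $\psi_\gamma$ is convex, $|\psi_\gamma'(t)|=\min\{1,|t|/\gamma\}$, and

$$|t|-\frac\gamma2\le\psi_\gamma(t)\le\frac{t^2}{2\gamma},\qquad c\,\psi_\gamma(t)\le\psi_\gamma(ct)\le c^2\psi_\gamma(t)\quad(c\ge1).\tag{1}$$

For a subspace $L\subseteq\mathbb R^M$, let $V(L,\gamma)=\min_{y\in L}H_\gamma(d-y)$. We call a minimizer $y$ a *best fit* in $L$. Best fits satisfy $\|d-y\|_1\le\|d\|_1+M\gamma/2$. Hence $V$ is jointly continuous in $d$, $\gamma$ and $L$, when $L$ ranges over subspaces of a fixed dimension.

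For $\omega\subseteq\mathbb I_N$, let $A_\omega$ be the corresponding column submatrix, and write $V_\omega(\gamma)=V(\operatorname{range}A_\omega,\gamma)$. The supports of the global minimizers of $\mathcal F_d$ are exactly the sets that minimize the *cost* $V_\omega(\gamma)+\beta|\omega|$. We call them *optimal*. The columns of an optimal support are independent, since otherwise one of them could be dropped.

**Definition 2.1** A set $\omega$ is *selected* at $(\gamma,\beta)$ if it is the only optimal support there. A family of subsets of $\mathbb I_N$ is *complete* if it contains an optimal support for every $(\gamma,\beta)$. The least size of a complete family is denoted by $\kappa(A,d)$.

A set that is selected somewhere belongs to every complete family. We shall compare $\kappa(A,d)$ with

$$B(M,N)=\sum_{k=0}^{M-2}\binom Nk .$$

The following example shows the mechanism behind our constructions.

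**Example 2.1** Let $d=(3,-\frac12,2)^T$, and let $L$ be spanned by $f_1=(1,0,0)^T$ and $f_2=(0,2,1)^T$. For $0<\gamma\le3/2$, put

$$y(\gamma)=3f_1+\frac{\gamma-1}4f_2 .$$

The residual is $(0,-\gamma/2,(9-\gamma)/4)^T$. The gradient of $H_\gamma$ there is $(0,-\frac12,1)^T$, which is orthogonal to $L$. Thus $y(\gamma)$ is a best fit, with loss $9/4-5\gamma/8$. It is unique, because the first two residuals lie strictly inside the quadratic zone and determine the point of $L$.

Take distinct $\gamma_1,\dots,\gamma_N\in[1,3/2]$, $a_j=y(\gamma_j)$ and $\beta=1$. At $\gamma_j$, the set $\{j\}$ costs at most $21/8$. Other singletons have a larger loss, pairs have the same loss, and all remaining sets cost at least 3. Hence all $N$ singletons are selected. For $N\ge3$, this persists under a small perturbation that gives $A$ rank 3.

## 3 Supports That Can Be Discarded

**Theorem 3.1** *Let $3\le M<N$, $\operatorname{rank}A=M$ and $d\in\mathbb R^M$. There is a complete family consisting of all sets of size at most $M-2$, one set of size $M$, and at most*

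$$\frac2{M-1}\binom N{M-2}=\frac2{N-M+2}\binom N{M-1}$$

*sets of size $M-1$. In particular, $\kappa(A,d)\le\frac{M+1}{M-1}B(M,N)$.*

*Proof* All independent sets of size $M$ have zero loss, so one of them suffices. Independent sets of size $M-1$ span hyperplanes. If one of these hyperplanes contains $d$, we keep a single set spanning it.

Otherwise, each hyperplane has a unique normal $\nu$ with $\nu^Td=1$. Let $E$ be the set of extreme points of the convex hull of these normals. For each element of $E$, keep one set spanning its hyperplane.

Let $y$ be a best fit in a spanned hyperplane with normal $\nu$. Since $\nu^Ty=0$, some $\nu'\in E$ has $\nu'^Ty\le0$. The segment from $d$ to $y$ therefore meets the hyperplane of $\nu'$ at a point $y'$, and $H_\gamma(d-y')\le H_\gamma(d-y)$. Thus the kept sets suffice.

Let $\tau$ be a subset of size $M-2$ of a kept set. The equations $A_\tau^T\nu=0$, $d^T\nu=1$ define a line, which contains at most two points of $E$. So $\tau$ lies in at most two kept sets, and double counting gives $(M-1)|E|\le2\binom N{M-2}$.

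The last assertion follows because $B(M,N)-\binom N{M-2}\ge M-2\ge(M-1)/2$. □

In particular, at most two thirds of the sets of size $M-1$ can be selected.

## 4 From Nested Subspaces to All Supports

We now reduce the construction of a matrix to that of a chain of subspaces. Let $f_1,\dots,f_m\in\mathbb R^M$ be independent. Put $L_k=\operatorname{span}\{f_1,\dots,f_k\}$ and $v_k(\gamma)=V(L_k,\gamma)$ for $0\le k\le m$. For an index $K$ and a pair $(\gamma_K,\beta_K)$ of positive numbers, consider two conditions.

**(C1)** $v_K(\gamma_K)+\beta_KK<v_k(\gamma_K)+\beta_Kk$ for all $k\ne K$.

**(C2)** For $\gamma$ near $\gamma_K$, the best fit $\sum_{i\le K+1}x_i(\gamma)f_i$ in $L_{K+1}$ is unique and continuous in $\gamma$. Moreover, $x_{K+1}(\gamma)$ is a nonzero constant multiple of $\gamma-\gamma_K$.

**Lemma 4.1** *Let $\mathcal K\subseteq\{0,\dots,m\}$. Suppose that each $K\in\mathcal K$ has a pair $(\gamma_K,\beta_K)$ satisfying (C1), and also (C2) if $0<K<m$. Then for every $N\ge m$ there is an $M\times N$ matrix $A$ with the following properties.*

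*(i) Any $m$ columns form a basis of $L_m$.*

*(ii) If $K\in\mathcal K$ and $K<m$, every set $\omega$ of size $K$ is selected at $(\gamma_\omega,\beta_K)$ for some $\gamma_\omega>0$. If $N=m\in\mathcal K$, this also holds for $K=m$.*

*Proof* Let $t_j=2^j$. For $\eta\in(0,1]^{m-1}$, define

$$a_j=\sum_{i=1}^m\eta_1\cdots\eta_{i-1}\,t_j^{\,i-1}f_i .$$

Part (i) follows from the Vandermonde determinant.

For $|\omega|=k\le m$, let $\sum_{i\le k}c^\omega_{li}t^{i-1}$ be the remainder of $t^{l-1}$ modulo $\prod_{j\in\omega}(t-t_j)$. Consider the $k$-dimensional subspace $S_\omega(\eta)$ of vectors $\sum_ix_if_i$ satisfying

$$x_l=\sum_{i\le k}\eta_i\cdots\eta_{l-1}\,c^\omega_{li}\,x_i\qquad(k<l\le m).\tag{2}$$

Each $a_j$ with $j\in\omega$ satisfies (2), so $S_\omega(\eta)=\operatorname{range}A_\omega$. Formula (2) defines $S_\omega(\eta)$ continuously on all of $[0,1]^{m-1}$, and $S_\omega(0)=L_k$.

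*Step 1: the size of an optimal support.* Let $K\in\mathcal K$ with $0<K<m$. Then $x_K(\gamma_K)\ne0$. Otherwise the best fit in $L_{K+1}$ would lie in $L_{K-1}$, contradicting (C1).

Choose a compact interval $J_K$, with $\gamma_K$ in its interior, on which $x_K\neq0$, the description in (C2) is valid, and the inequalities in (C1) remain strict. For $K\in\{0,m\}$, take $J_K=\{\gamma_K\}$.

Sets with more than $m$ elements are never optimal. By uniform continuity, there is $\delta\in(0,1]$ such that, whenever all $\eta_i\le\delta$, every optimal support at $(\gamma,\beta_K)$ has size $K$, for all $K\in\mathcal K$ and $\gamma\in J_K$. This settles $K=0$ and $K=m=N$.

*Step 2: crossing the hyperplanes.* Let $K\in\mathcal K$, $0<K<m$ and $|\omega|=K$. We have $c^\omega_{K+1,K}=\sum_{j\in\omega}2^j$. For the vector $x(\gamma)$ of (C2), the equation with $l=K+1$ in (2) reads

$$x_{K+1}(\gamma)=\eta_Kh_\omega(\gamma),\qquad h_\omega(\gamma)=x_K(\gamma)\sum_{j\in\omega}2^j+O(\delta).\tag{3}$$

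The error term is uniform on $J_K$ and involves only $\eta_1,\dots,\eta_{K-1}$.

The sums $\sum_{j\in\omega}2^j$ are distinct, and $x_K$ is bounded away from zero on $J_K$. After decreasing $\delta$, the numbers $h_\omega(\gamma)$ are therefore pairwise distinct for every $\gamma\in J_K$. We may also assume that $x_{K+1}-\eta_Kh_\omega$ has opposite signs at the two ends of $J_K$.

Hence there is $\gamma_\omega\in J_K$, depending only on $\eta_1,\dots,\eta_K$, at which (3) holds for $\omega$ and for no other set of size $K$.

*Step 3: choice of $\eta$.* Suppose first that $K+1=m$ or that $\eta_{K+1}=0$. Then all $S_{\omega'}(\eta)$ with $|\omega'|=K$ lie in $L_{K+1}$. At $\gamma_\omega$, only $S_\omega(\eta)$ contains the unique best fit in $L_{K+1}$. Therefore

$$V(S_\omega(\eta),\gamma_\omega)<V(S_{\omega'}(\eta),\gamma_\omega)\qquad(|\omega'|=K,\ \omega'\ne\omega).\tag{4}$$

If $K+1<m$, every coefficient in (2) with $l\ge K+2$ contains the factor $\eta_{K+1}$. Once $\eta_1,\dots,\eta_K$ are fixed, the finitely many inequalities (4) thus persist for all sufficiently small $\eta_{K+1}>0$, uniformly in the later $\eta_i\in[0,1]$.

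Choose $\eta_1,\eta_2,\dots$ in $(0,\delta]$ in this order. Step 1 and (4) give (ii). □

## 5 Data for Which All Supports Are Selected

### 5.1 A Fixed Regularization Parameter

**Theorem 5.1** *Let $M\ge3$ and $\beta>0$.*

*(i) For $N>M$ and $1\le K\le M-2$, there are $A\in\mathbb R^{M\times N}$ of rank $M$ and $d$ such that every set of size $K$ is selected at $(\gamma,\beta)$ for some $\gamma$.*

*(ii) For $N\ge M-1$, there are $A\in\mathbb R^{M\times N}$ of rank $M-1$ and $d$ such that every set of size at most $M-2$ is selected at $(\gamma,\beta)$ for some $\gamma$. If $N=M-1$, all $2^N$ sets are selected in this way.*

*Proof* Multiplying $d$, $\gamma$ and $\beta$ by a common positive factor preserves the optimal supports. It is therefore enough to treat one value of $\beta$ in each part.

(i) Take $m=M$, $f_{K+1}=2e_{K+1}+e_{K+2}$ and $f_i=e_i$ for $i\ne K+1$. Let

$$d=3(e_1+\dots+e_K)-\tfrac12e_{K+1}+2e_{K+2}.$$

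As in Example 2.1, (C2) holds at $\gamma_K=1$, with $x_{K+1}=(\gamma-1)/4$. We have $v_k(1)=\frac{13}8+\frac52(K-k)$ for $k\le K$, $v_{K+1}(1)=\frac{13}8$, and $v_k(1)=0$ for $k\ge K+2$. So (C1) holds with $\beta_K=1$, and Lemma 4.1 applies.

(ii) Take $m=M-1$ and $\gamma_k=1+4^{k-M}$ for $0\le k\le m$. Let

$$f_k=e_k+4^{-k}e_M,\qquad d[k]=-4^{-k}\gamma_{k-1}\quad(1\le k\le m),\qquad d[M]=3 .$$

For $\gamma\in[1,2]$, the unique best fit in $L_k$ has coefficients $x_i=4^{-i}(\gamma-\gamma_{i-1})$, $i\le k$. Indeed, at this point the first $m$ residuals are strictly inside the quadratic zone, the last one exceeds $\gamma$, and the stationarity equations $(x_i-d[i])/\gamma=4^{-i}$ hold. This gives (C2) at $\gamma_K$ for $0<K<m$.

Substitution gives

$$v_{k-1}(\gamma_K)-v_k(\gamma_K)=\frac{16^{-k}(\gamma_K-\gamma_{k-1})^2}{2\gamma_K}=16^{-M}\,\frac{(4^{K-k}-1/4)^2}{2\gamma_K}.$$

Since $1<\gamma_K\le5/4$, this is at least $\frac9{40}16^{-M}$ for $k\le K$ and at most $\frac1{32}16^{-M}$ for $k>K$. Hence (C1) holds for all $0\le K\le m$ with $\beta_K=16^{-M}/8$. Apply Lemma 4.1. □

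### 5.2 All Sizes Under the Full Rank Assumption

Part (ii) relies on a large residual that no set of columns can remove. Under the rank assumption of [2], an exact fit is always available at cost $\beta M$, and it would defeat that construction. We therefore build a chain along which the loss decreases geometrically. The thresholds alternate between very small values and values comparable to the loss.

**Theorem 5.2** *For all $N>M\ge114$, there are $A\in\mathbb R^{M\times N}$ of rank $M$ and $d\in\mathbb R^M$ such that every $\omega\subseteq\mathbb I_N$ with $|\omega|\le M-2$ is selected at some $(\gamma,\beta)$.*

*Proof* The empty set is selected for large $\beta$. By Lemma 4.1, it suffices to find a chain with $m=M$ that satisfies (C1) and (C2) for $1\le K\le M-2$.

*Step 1: a basis.* Let $n=\lfloor M/2\rfloor\ge57$. We choose an orthonormal basis $g_0,\dots,g_{M-1}$ of $\mathbb R^M$. For even $i$, let $g_i=e_{i+1}$. The $g_i$ with odd $i$ are supported on the other $n$ coordinates and satisfy $\|g_i\|_\infty\le\sqrt{2/n}$. For these one can take the columns of the Hartley matrix, whose entries are $n^{-1/2}(\cos\frac{2\pi jl}n+\sin\frac{2\pi jl}n)$.

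For $r=\sum_ir_ig_i$ we then have

$$H_\gamma(r)=\sum_{i\text{ even}}\psi_\gamma(r_i)+\sum_{i\text{ odd}}\frac{r_i^2}{2\gamma}\qquad\text{whenever}\quad\sum_{i\text{ odd}}|r_i|<\gamma\sqrt{n/2}.\tag{5}$$

Note that $\sqrt{n/2}>16/3$.

*Step 2: the chain and its best fits.* Put $w_i=4^{\lceil i/2\rceil}$. Let $f_k=g_k-w_kg_0$ for $1\le k<M$, and let $f_M=g_0$. For a small $\varepsilon\ge0$, define $d=\sum_id_ig_i$ by

$$d_0=1,\qquad d_{2j}=2^{-j-1}\quad(j\ge1),\qquad d_i=\varepsilon^i\quad(i\text{ odd}).$$

Write $P_k=\sum_{i=0}^kw_id_i$ and $Q_k=\sum_{i=0}^kw_i^2$. Summing geometric series gives

$$P_{2j}=P_{2j+1}=2^j\ \text{ if }\varepsilon=0,\qquad 16^j<Q_{2j-1}<\tfrac{17}{15}16^j,\qquad Q_{2j}<\tfrac{32}{15}16^j.\tag{6}$$

Fix $k<M$. The residuals $r\in d-L_k$ are described by $\sum_{i\le k}w_ir_i=P_k$ and $r_i=d_i$ for $i>k$. Let $p$ be the largest even index not exceeding $k$, and set

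$$\mu=\min\Big\{\frac{P_k}{Q_k},\frac\gamma{w_p}\Big\},\qquad r_i=\mu w_i\quad(i\le k,\ i\ne p),\qquad r_p=\mu w_p+\frac{P_k-\mu Q_k}{w_p}.\tag{7}$$

This residual is feasible, and

$$\sum_{i\text{ odd}}|r_i|\le\frac{16}3\gamma+\sum_{i>k,\ i\text{ odd}}\varepsilon^i.\tag{8}$$

Suppose that the right side of (8) is less than $\gamma\sqrt{n/2}$, so that (5) holds near $r$. For even $i<p$ we have $0<r_i\le\gamma/4$. Also, either $r_p=\mu w_p\le\gamma$ or $r_p\ge\mu w_p=\gamma$. Hence $\partial H_\gamma/\partial r_i=\mu w_i/\gamma$ for every $i\le k$, and $r$ is optimal by convexity.

It is the only optimal residual. Indeed, the terms with $i\le k$, $i\ne p$ are strictly convex near $r$, and these coordinates determine $r_p$. Substitution gives

$$v_k(\gamma)=\max_{0\le z\le1/w_p}\Big(zP_k-\frac\gamma2z^2Q_k\Big)+\sum_{i>k}\psi_\gamma(d_i)\qquad\text{if }\varepsilon=0,\tag{9}$$

with the maximum attained at $z=\mu/\gamma$. By (8), formula (9) is valid for all $\gamma>0$ and all $k<M$.

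*Step 3: condition (C2).* Let $\varepsilon>0$ be small. We use (7) with $k=K+1$, so that $x_{K+1}=d_{K+1}-r_{K+1}$.

If $K=2j$, set $\gamma_K=\varepsilon^{K+1}/4$. Near $\gamma_K$ we have $\mu=\gamma/4^j$. Hence $x_{K+1}=4(\gamma_K-\gamma)$.

If $K=2j-1$, set $\gamma_K=4^jP_K/Q_K$. At $\varepsilon=0$ we have $P_{K+1}=2P_K$, while $Q_{K+1}=Q_K+16^j<2Q_K$. Thus $P_K/Q_K<P_{K+1}/Q_{K+1}$ for small $\varepsilon$, and again $\mu=\gamma/4^j$ near $\gamma_K$. Hence

$$x_{K+1}=\frac{\mu Q_K-P_K}{4^j}=\frac{Q_K}{16^j}(\gamma-\gamma_K).$$

In both cases the last sum in (8) is $o(\gamma_K)$ as $\varepsilon\to0$. The use of (7) is therefore justified near $\gamma_K$, and (C2) holds.

*Step 4: condition (C1).* By Step 3, $v_{K+1}(\gamma_K)=v_K(\gamma_K)$. Any $\beta_K>v_K(\gamma_K)/2$ therefore satisfies the inequalities of (C1) with $k>K$. For $k<K$, put $s=\lceil(K-k)/2\rceil\ge1$. We claim that

$$v_k(\gamma_K)>(1+s)\,v_K(\gamma_K).\tag{10}$$

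Given (10), any $\beta_K$ slightly larger than $v_K(\gamma_K)/2$ satisfies all of (C1).

A change of $d$ changes $v_k(\gamma)$ by at most the $\ell_1$ norm of that change, for every $\gamma$. So it is enough to prove the strict inequality (10) in the limit $\varepsilon\to0$, where (9) applies.

Let $K=2j$. Then $\gamma_K\to0$. With $c=2^{-\lfloor(M-1)/2\rfloor-1}$, formulas (6) and (9) give

$$v_k(0^+)=\tfrac32\,2^{-\lfloor k/2\rfloor}-c .$$

Since $\lfloor k/2\rfloor=j-s$ and $c>0$, we obtain $v_k(0^+)>2^sv_K(0^+)\ge(1+s)v_K(0^+)$.

Let $K=2j-1$. By (6), the limit $\gamma$ of $\gamma_K$ satisfies $\frac{15}{34}2^{-j}<\gamma<\frac122^{-j}$. In formula (9) for $v_K$, the maximum is attained at $z=4^{-j}$ and equals $2^{-j}/4$. By (1),

$$v_K(\gamma)\le\frac{2^{-j}}4+\sum_{l\ge j}\frac{4^{-l-1}}{2\gamma}<\Big(\frac14+\frac{17}{45}\Big)2^{-j}<\frac23\,2^{-j}.$$

On the other hand, $k\le2(j-s)$. Taking $z=4^{s-j}$ in formula (9) for $v_{2(j-s)}$ gives

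$$v_k(\gamma)\ge v_{2(j-s)}(\gamma)\ge2^{s-j}-\frac{16}{15}\gamma>\Big(2^s-\frac8{15}\Big)2^{-j}>\frac23(1+s)\,2^{-j}.$$

This proves (10). There are finitely many $K$, so one sufficiently small $\varepsilon>0$ serves for all of them. □

**Corollary 5.1** *Let $\kappa(M,N)$ be the maximum of $\kappa(A,d)$ over all $M\times N$ matrices $A$ of rank $M$ and all $d$. For $N>M\ge114$,*

$$B(M,N)\le\kappa(M,N)\le\frac{M+1}{M-1}B(M,N).$$

*For every fixed $M\ge3$, $\kappa(M,N)=\Theta(N^{M-2})$ as $N\to\infty$.*

*Proof* Combine Theorem 3.1 with Theorem 5.2, and with Theorem 5.1(i) for $K=M-2$. □

**Remark 5.1** In Theorems 5.1(i) and 5.2, any $M$ columns are independent, and selection is expressed by finitely many strict inequalities. Both conclusions therefore hold on nonempty open sets of data $(A,d)$. No genericity assumption can exclude them.

## 6 Complexity of Attaining a Prescribed Sparsity

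In the preceding constructions, the threshold scans the subset sums of $2,4,\dots,2^N$. We now let it scan the subset sums of given integers and search for a gap. Consider the following problem.

**(SP)** Given a rational $M\times N$ matrix $A$ of rank $M<N$, a rational vector $d$ and an integer $K$, all in binary, are there $\gamma,\beta>0$ such that every global minimizer of $\mathcal F_d$ has exactly $K$ nonzero entries?

Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. We use a result of Eggermont and Woeginger, which was applied to bilevel knapsack problems in [14].

**Lemma 6.1** (Subset-Sum-Interval, [13]) *Given positive integers $q_1,\dots,q_k$, $R$ and $\rho\le k$, it is $\Sigma_2^p$-complete to decide whether some integer $S$ with $R\le S<R+2^\rho$ is not a subset sum of $q_1,\dots,q_k$.*

**Theorem 6.1** *Problem (SP) is $\Sigma_2^p$-complete. It remains $\Sigma_2^p$-hard if "every global minimizer" is replaced by "some global minimizer".*

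*Proof* Membership is proved in the Appendix. For hardness, take an instance of Lemma 6.1 and put

$$\theta=2^{-\rho},\qquad\varepsilon=\theta^2/256,\qquad p=2\rho+11,\qquad n=k+p .$$

Thus $2^{-p}=\varepsilon/8$. Let $b_0=\theta R$, let $b_i=\theta q_i$ for $1\le i\le k$, and let $b_{k+i}=\theta2^{-i}$ for $1\le i\le p$. Define

$$X=\Big\{\sum_{i\in I}b_i-b_0:\ I\subseteq\mathbb I_n\Big\}.$$

In a no-instance, every point of $[0,1]$ is within $2^{-p}$ of $X$. In a yes-instance with missing sum $S$, the point $\theta(S-R+\frac12)\in[\theta/2,1)$ is at distance at least $\theta/2$ from $X$.

*Step 1: the data.* Put $C=\sum_{i=0}^nb_i$, $\Lambda=12(C+1)/\theta$ and $\zeta=1/(4C+28)$. There are $N=2n+5$ unknowns, namely $u_i,u_i'$ for $i\in\mathbb I_n$ and $y,z,h_1,h_2,h_3$. With the abbreviation $x=\sum_{i=1}^nb_iu_i-b_0+y$, the $M=n+6$ residuals are

$$\Lambda(u_i+u_i'-1)\quad(i\in\mathbb I_n),\qquad 2-\zeta y-x,$$

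$$\tfrac x2+h_1,\quad\tfrac x2+h_2,\quad\tfrac x2+h_3,\quad\tfrac x2-h_1-h_2-h_3,\qquad z-1-\varepsilon .$$

They can take arbitrary values, so $\operatorname{rank}A=M<N$. The data are computable in polynomial time. Let $K=n+2$.

By convexity, setting $h=0$ does not increase the loss, so every global minimizer has $h=0$. The problem then splits into the variable $z$ and the block $(u,u',y)$.

Write $\lambda=\psi_\gamma(1)$. Using $z$ saves the loss $U=\psi_\gamma(1+\varepsilon)$, and (1) gives

$$(1+\varepsilon)\lambda\le U\le(1+3\varepsilon)\lambda.\tag{11}$$

Let $W_l$ be the least loss of the block with at most $l$ nonzero entries. Then $W_{n+2}=0$: take $y=2/\zeta$, $u_i=0$ for $i\ge2$, choose $u_1$ so that $x=0$, and put $u_i'=1-u_i$.

*Step 2: bounds valid for every $\gamma$.* For $c>0$, differentiation shows that

$$\min_x\big[\psi_\gamma(2c-x)+4\psi_\gamma(x/2)\big]=2\psi_\gamma(c),\qquad\text{attained at }x=\min\{\gamma,c\}.\tag{12}$$

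Let $\phi(x)$ denote the bracket for $c=1$. Its minimum is $2\lambda$.

A pair with $u_i=u_i'=0$ contributes a loss of at least $\Lambda\lambda$. Hence

$$W_l\ge12(n-l)\lambda\qquad(l<n).\tag{13}$$

If the block has loss at most $3\lambda$, then by (1) all its residuals have absolute value at most 3. Every pair then contains a nonzero entry. If every pair contains exactly one, each $u_i$ is zero or within $3/\Lambda$ of 1, so that

$$\operatorname{dist}(x-y,X)\le3C/\Lambda\le\theta/4.\tag{14}$$

We deduce that

$$W_{n+1}\ge\tfrac32\lambda.\tag{15}$$

Indeed, take a point with at most $n+1$ nonzero entries and loss at most $3\lambda$. If $y=0$, its loss is at least $2\lambda$ by (12). If $y\ne0$, then (14) applies. Since $|x|\le6$ and $X\subseteq[-C,C]$, we get $|y|\le C+7$. Thus $c=1-\zeta y/2\ge7/8$. By (12) and (1), the loss is at least $2(7/8)^2\lambda>\frac32\lambda$.

*Step 3: no-instances.* Fix any $\gamma,\beta>0$. Choose $x\in X$ within $2^{-p}$ of $\min\{\gamma,1\}$. It is realized with $y=0$ and with one entry equal to 1 in each pair.

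We have $|\psi_\gamma'(t)|\le2\lambda\max\{1,|t|\}$, so $|\phi'|\le10\lambda$ on $[-1,2]$. Therefore

$$W_n\le\phi(x)\le2\lambda+10\lambda2^{-p}<2U<3\lambda.\tag{16}$$

Suppose that a global minimizer has $n+2$ nonzero entries. If $z=0$, then $\beta\ge U$, and optimality of the block gives $2\beta\le W_n$. This contradicts (16).

If $z\ne0$, the block has $n+1$ nonzero entries. Comparison with the sizes $n+2$ and $n$ gives $W_{n+1}\le\beta$ and $W_{n+1}+\beta\le W_n$. Then $W_n\ge2W_{n+1}\ge3\lambda$ by (15), which again contradicts (16). So no global minimizer has $K$ nonzero entries.

*Step 4: yes-instances.* Take $\gamma=\theta(S-R+\frac12)$, so that $\lambda=1-\gamma/2$. For $|x-\gamma|\le\gamma$, (1) gives

$$\phi(x)\ge2-x-\frac\gamma2+\frac{x^2}{2\gamma}=2\lambda+\frac{(x-\gamma)^2}{2\gamma}.$$

Since $\theta/4<\gamma<1$ and $\phi$ is convex with its minimum at $\gamma$, it follows that $\phi(x)\ge2\lambda+8\varepsilon$ whenever $|x-\gamma|\ge\theta/4$.

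A point with at most $n$ nonzero entries and loss at most $3\lambda$ has $y=0$. By (14), it also has $|x-\gamma|\ge\theta/4$. Hence $W_n\ge2\lambda(1+4\varepsilon)$.

Choose $\beta=(1+\frac72\varepsilon)\lambda$. By (11), every global minimizer has $z=0$. The bound on $W_n$, together with (13) and (15), gives $W_l>(n+2-l)\beta$ for all $l<n+2$. Since $W_{n+2}=0$, every global minimizer has exactly $K$ nonzero entries. □

**Remark 6.1** If $\gamma$ is part of the input, the corresponding question about $\beta$ belongs to $\mathrm P^{\mathrm{NP}}$; see the Appendix. A polynomial-time algorithm for (SP) with an NP oracle would collapse the polynomial hierarchy to $\mathrm P^{\mathrm{NP}}$. In this sense, the choice of the threshold adds a difficulty beyond that of minimizing $\mathcal F_d$.

## 7 Conclusions

We determined, within a factor $(M+1)/(M-1)$ for $N>M\ge114$, how many supports are needed in the worst case to cover all values of the two parameters. The enumeration in [2] can always be shortened at the sizes $M-1$ and $M$. At smaller sizes, a list that is independent of the parameters may have to contain every support. We also showed that deciding whether a prescribed sparsity can be attained is $\Sigma_2^p$-complete.

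The constant 114 was not optimized. We do not know whether Theorem 5.2 holds for $4\le M\le113$, or with a single value of $\beta$. Our matrices are ill-conditioned, and the reduction uses numbers written in binary. Bounds under conditioning assumptions, and the complexity of (SP) for data written in unary, remain open.

## Appendix

**Proposition A.1** *For a given rational $\gamma$, the existence of $\beta$ in (SP) can be decided in $\mathrm P^{\mathrm{NP}}$. Problem (SP) belongs to $\Sigma_2^p$.*

*Proof* Call a rational number *short* if its length is bounded by a fixed polynomial in the input length. We may assume $0\le K\le N$. Let $E_k(\gamma)=\min_{|\omega|\le k}V_\omega(\gamma)$. All global minimizers have $K$ nonzero entries exactly when $K$ is the unique minimizer of $E_k(\gamma)+\beta k$. Such a $\beta>0$ exists if and only if

$$E_j>E_K\quad(j<K),\qquad(l-K)E_j+(K-j)E_l>(l-j)E_K\quad(j<K<l).\tag{17}$$

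For rational $\gamma$, each $V_\omega(\gamma)$ is the value of a convex quadratic program and is computable in polynomial time [15]. Binary search with an NP oracle therefore finds all $E_k(\gamma)$ and decides (17). It remains to show that the open set $\Gamma$ of thresholds satisfying (17) is empty or contains a short rational.

Fix $\omega$ and $s\in\{-1,0,1\}^M$. Put $D=\operatorname{diag}(1-s[i]^2)$ and $r=d-A_\omega u$. The conditions

$$\gamma\ge0,\qquad A_\omega^T(Dr+\gamma s)=0,\qquad|r[i]|\le\gamma\ \text{ if }s[i]=0,\qquad s[i]r[i]\ge\gamma\ \text{ if }s[i]\ne0$$

define a rational polyhedron in $(u,\gamma)$. Its points with $\gamma>0$ give best fits. Its projection on the $\gamma$-axis is an interval, and these intervals cover $(0,\infty)$ as $s$ varies.

By the standard size bounds for polyhedra [16, Chapter 10], a nonempty polyhedron of this kind contains a point, segment or ray with short data that projects onto the whole interval. Along it,

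$$\gamma V_\omega(\gamma)=\tfrac12r^TDr+\gamma s^Tr-\tfrac12\gamma^2s^Ts$$

is a polynomial in $\gamma$ of degree at most two with short coefficients.

At a positive boundary point of $\Gamma$, one of the inequalities (17) becomes an equality. Approach this point from within $\Gamma$. Along a subsequence, $\gamma$ times the difference of the two sides is given by a single polynomial of degree at most two with short coefficients. This polynomial is positive along the subsequence and vanishes at the limit.

Thus all positive boundary points are roots of nonzero polynomials of this kind. Such roots are at most $2^{\mathrm{poly}}$, and they are separated from each other and from zero by at least $2^{-\mathrm{poly}}$. Every component of $\Gamma$ therefore contains a short rational. We guess it and check (17) with the oracle. □
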